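# Nickell Bias in Heterogeneous Panel Local Projection: The Sharp Condition Is $\log N/T\to0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Sheng and Shi show that the split-panel jackknife gives a centered normal limit in panel local projection if all units follow the same stationary VAR and $N/T^3\to0$. This paper lets every unit have its own VAR and estimates the average impulse response. We construct predetermined instruments whose unit-level bias is exponentially small and whose first-order variance is that of least squares. The resulting estimator is centered normal at rate $\sqrt{NT}$ whenever $\log N/T\to0$. With common coefficients, no condition links $N$ and $T$. The innovations are martingale differences that need not be stationary, and the horizon may grow. The logarithmic condition is also necessary: when it fails, no estimator attains this limit throughout the model. When $\log N/T$ tends to a small constant, the unavoidable loss of precision is of the order of that constant.

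## 1 Introduction

A financial crisis of a given size does not run the same course in every country. Some economies recover within a few years, while others remain depressed for a decade. The panel version of Jordà's (2005) local projection (LP), the usual tool for measuring these losses, nevertheless assigns all countries one impulse response function (IRF).

Mei, Sheng and Shi (2023, MSS henceforth) show that the fixed-effects (FE) estimator of this common IRF carries a Nickell (1981) bias. Their Theorem 1 concerns the split-panel jackknife (SPJ) in a stationary panel vector autoregression (VAR) with common coefficients. For a fixed horizon $h$ and $n=T-h$, it gives

$$
\sqrt{Nn}\,(\hat\theta^{\rm spj}-\theta)\xrightarrow{d}\mathcal N(0,Q^{-1}RQ^{-1})\qquad\text{if }N/T^3\to0. \tag{1}
$$

Here $Q$ is the limiting within-unit variance of the regressors and $R$ is the limiting variance of the score.

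We remove the assumption of common coefficients and determine how large $N$ can then be. The projection becomes

$$
y_{i,t+h}=\mu_i+W_{i,t}'\theta_i+e_{i,t+h},\qquad t=1,\dots,n, \tag{2}
$$

and the target is the average response $\bar\theta=N^{-1}\sum_i\theta_i$. The slopes are now incidental parameters along with the intercepts.

Our estimator uses instruments $Z_{i,t}$ that are computed from unit $i$'s data up to time $t$ and satisfy

$$
\sum_{t=1}^nZ_{i,t}=0,\qquad \sum_{t=1}^nZ_{i,t}W_{i,t}'=I-\Delta_i, \tag{3}
$$

where $\Delta_i$ is exponentially small. The timing makes $\sum_tZ_{i,t}e_{i,t+h}$ exactly mean zero. The first identity eliminates $\mu_i$, and the second gives all units almost exactly the same weight.

Theorem 1 shows that the estimator is centered normal around $\bar\theta$ when $\log N/n\to0$, with the first-order variance of averaged unit-by-unit least squares. With common coefficients, the limit in (1) is obtained at any relative rate of $N$ and $n$. Theorem 2 shows that, already at $h=1$, no estimator can weaken the logarithmic condition in the heterogeneous model.

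**Literature Review and Contributions.** The condition $N/T^3\to0$ belongs to the half-panel jackknife of Dhaene and Jochmans (2015) and Chudik, Pesaran and Yang (2018). It remains the condition in the recent account of panel LP by Shen et al. (2026). Liao, Mei and Shi (2024) treat persistent regressors with bounded $N/T$, which we do not cover. Almuzara and Sancibrián (2024) study heterogeneous responses to aggregate shocks, whereas our units are independent. With common slopes, internal instruments are known to give centered moment conditions (Hayakawa, 2009; Mikusheva, Sølvsten and Jing, 2025). That special case is not our main contribution.

With heterogeneous dynamics, pooled estimators generally miss the average coefficient (Pesaran and Smith, 1995; Galvao and Kato, 2014). The closest results correct the bias of averaged unit-level estimates analytically or by the jackknife (Fernández-Val and Lee, 2013; Chudik and Pesaran, 2019; Okui and Yanagi, 2019). These corrections, like the higher-order orthogonalization of Bonhomme, Jochmans and Weidner (2024), reduce the bias to a fixed power of $1/T$. Their guarantees therefore require $N$ to be at most polynomial in $T$.

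For fixed $T$, average coefficients on predetermined regressors are generally not point identified (Chamberlain, 2022; Lee, 2025; Bonhomme, 2025). Additional independence restrictions restore identification in autoregressions (Pesaran and Yang, 2024). To our knowledge, this paper gives the first necessary and sufficient condition on $(N,T)$ for the heterogeneous problem. Our lower bound quantifies the kind of feedback that drives Chamberlain's example.

The recursion that enforces (3) is borrowed. It is a relaxed Kaczmarz (1937) iteration, which Deshpande et al. (2018) use to build predictable weights for adaptively collected data. Related ideas appear in the sequential estimators of Borisov and Konev (1977) and the reverse-time updates of Jain et al. (2021). Guo (1994) studies the exponential stability of such random products. What we add is a schedule that combines exponentially small bias with no first-order loss of precision, under unrestricted fixed effects and only eight moments.

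**Organization.** Section 2 presents the model, the estimator and the two theorems. Section 3 concludes. The Appendix contains the proofs.

## 2 Models and Theory

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The letter $\mathcal I$ denotes a set of consecutive periods, of size $|\mathcal I|$. Limits are taken as $N\to\infty$ and $n\to\infty$. The horizon $h\ge1$ and the laws of the units may change along the sequence, and we call such a sequence of laws a *design*.

### 2.1 Two Biases under Heterogeneous Dynamics

Give the prototype model of MSS a unit-specific persistence:

$$
y_{i,t}=\mu_i^y+\beta x_{i,t}+u^y_{i,t},\qquad x_{i,t}=\mu_i^x+\phi_ix_{i,t-1}+u^x_{i,t},
$$

with independent standard normal innovations. Unit $i$ has IRF $\beta\phi_i^h$. FE converges to an average of these IRFs with weights proportional to ${\rm var}(x_{i,t})=1/(1-\phi_i^2)$. Both half-panel estimators have the same limit, and hence so does SPJ. If half the units have $\phi_i=0$ and half have $\phi_i=0.8$, the persistent group receives weight $1/1.36$. SPJ then overstates the magnitude of the average response by 47% at every $h\ge1$.

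Averaging unit-by-unit regressions repairs the weights, but each regression has a bias of order $1/T$. Reducing that bias to order $1/T^2$ leads back to the condition $N/T^3\to0$.

### 2.2 Main Equation Based on a Heterogeneous Panel VAR

Let $w_{i,t}=(y_{i,t},x_{i,t}')'\in\mathbb R^{K+1}$ follow

$$
w_{i,t}=\delta_i+v_{i,t},\qquad v_{i,t}=\sum_{s=1}^pB_{i,s}v_{i,t-s}+u_{i,t},
$$

where $p$ and $K$ are fixed and the $B_{i,s}$ are nonrandom. The fixed effects $\delta_i$ are unrestricted. The reduced form of the model in MSS is the case $B_{i,s}=B_s$.

We observe $W_{i,t}=(w_{i,t}',\dots,w_{i,t-p+1}')'$ for $1\le t\le T$. Let $V_{i,t}$ be the same stack of the $v$'s. In companion form, $V_{i,t}=F_iV_{i,t-1}+Ju_{i,t}$ with $J=(I_{K+1},0)'$. With $\iota$ the first coordinate vector, iterating gives (2), where

$$
\theta_i'=\iota'F_i^h,\qquad e_{i,t+h}=\sum_{l=0}^{h-1}\iota'F_i^lJu_{i,t+h-l}. \tag{4}
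$$

**Assumption 1.** The processes $(v_{i,t})_t$ are independent across $i$. Each unit has a filtration $\mathcal F_{i,t}$ to which $V_{i,t}$ and a process $b_{i,t}\ge1$ are adapted. There are constants $C_0<\infty$ and $\rho\in(0,1)$ such that, for all units, periods and sample sizes:

(a) $|F_i^k|\le C_0\rho^k$ for all $k\ge0$.

(b) $\mathbb E[u_{i,t+1}\mid\mathcal F_{i,t}]=0$ and $\mathbb E[u_{i,t+1}u_{i,t+1}'\mid\mathcal F_{i,t}]\succeq I/C_0$.

(c) $\mathbb E[|u_{i,t+1}|^4\mid\mathcal F_{i,t}]\le b_{i,t}$ and $\mathbb E[b_{i,t+1}\mid\mathcal F_{i,t}]\le\rho b_{i,t}+C_0$. Moreover, $\|V_{i,0}\|_8$, $\|u_{i,t}\|_8$ and $\|b_{i,t}\|_2$ are at most $C_0$.

(d) For some nonrandom $\Sigma_i$ with $I/C_0\preceq\Sigma_i\preceq C_0I$ and every $\mathcal I$,
$$\Big\|\sum_{t\in\mathcal I}(u_{i,t}u_{i,t}'-\Sigma_i)\Big\|_4\le C_0|\mathcal I|^{1/2}.$$

Condition (a) and the martingale difference property correspond to Assumption 1 of MSS. The variance floor in (b) and conditions (c) and (d) are additional. They take the place of the high-level law of large numbers and central limit theorem assumed there. They hold for nondegenerate i.i.d. innovations and for independent stationary GARCH(1,1) components with eight moments, provided the bounds are uniform across units. Stationarity is not assumed.

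Define

$$
Q_i=\sum_{k\ge0}F_i^kJ\Sigma_iJ'(F_i^k)',\qquad \zeta_i(\mathcal I)=Q_i^{-1}|\mathcal I|^{-1/2}\sum_{t\in\mathcal I}V_{i,t}e_{i,t+h}.
$$

The vector $\zeta_i(\mathcal I)$ is the leading term in the normalized error of least squares for unit $i$ on the periods $\mathcal I$.

**Assumption 2.** There is a positive definite $\Omega$ such that $N^{-1}\sum_i{\rm var}\,\zeta_i(\mathcal I)\to\Omega$ whenever $\mathcal I\subseteq\{1,\dots,n\}$ and $|\mathcal I|/n$ is bounded away from zero.

### 2.3 Sequentially Balanced Instruments

Let $\ell=\lceil n^{3/4}\rceil$ and choose an integer $0\le m\le n/2$. Put

$$
t_2=n-1-m,\qquad t_1=t_2-\ell,\qquad n_1=t_1-\ell,\qquad \mathcal I_1=\{\ell+1,\dots,t_1\}.
$$

The instruments are constructed separately for each unit, so we drop the index $i$.

1. *Pilot.* Set $Z_t=0$ for $t\le\ell$. Let $\bar W$ be the mean of $W_1,\dots,W_\ell$. Let $\hat Q$ be their sample covariance matrix, with eigenvalues clipped to $[1/\log n,\log n]$.

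2. *Estimation.* For $t\in\mathcal I_1$, set $Z_t=n_1^{-1}\hat Q^{-1}(W_t-\bar W)$.

3. *Balancing.* Let $M$ be the coordinatewise lower median of $W_1,\dots,W_{t_1}$, and let $X_t=(1,(W_t-M)')'$. For $t\ge t_1$, the remaining imbalance is $D_t=(0,I)-\sum_{s\le t}Z_sX_s'$. Set
$$
Z_t=\gamma_t\frac{D_{t-1}X_t}{|X_t|^2},\qquad \gamma_t=\begin{cases}n^{-5/8},&t_1<t\le t_2,\\ 1,&t_2<t<n.\end{cases} \tag{5}
$$

4. *Closing.* Set $Z_n=-\sum_{t<n}Z_t$.

Each $Z_t$ depends only on differences among $W_1,\dots,W_t$. It is therefore $\mathcal F_t$-measurable and free of $\delta_i$.

The two step sizes in (5) serve different purposes. The small steps remove most of the imbalance at negligible cost in variance. The $m$ full steps then shrink the rest geometrically. We center at a median because, unlike a mean, it stays bounded with exponentially high probability under our moment conditions.

The unit-level estimate and the panel estimator are

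$$
\hat\theta_i=\sum_{t=1}^nZ_{i,t}y_{i,t+h},\qquad 
\hat\theta=\Big(\sum_{i=1}^N\sum_{t=1}^nZ_{i,t}W_{i,t}'\Big)^{-1}\sum_{i=1}^N\hat\theta_i. \tag{6}
$$

**Proposition 1.** *Under Assumption 1, there are $C,c>0$, depending only on $(C_0,\rho,p,K)$, such that the following holds for all large $n$, uniformly in $i$, $h$ and $m$. With $\Delta_i$ defined by (3),*

$$
\hat\theta_i=(I-\Delta_i)\theta_i+n_1^{-1/2}\{\zeta_i(\mathcal I_1)+r_i\},
$$

*where $\mathbb E\zeta_i(\mathcal I_1)=\mathbb Er_i=0$ and*

$$
\|r_i\|_2\le Cn^{-1/8}\log n,\qquad \|\Delta_i\|_2\le Ce^{-c(m+n^{1/8})}.
$$

The remainder $r_i$ is only polynomially small, but it has mean zero and averages out across units. Only $\Delta_i$ creates bias.

For inference, let $n'=\lfloor n/2\rfloor$. Compute $\hat\theta_i^a$ and $\hat\theta_i^b$ by applying Steps 1–4, with $m=0$, to the first $n'$ periods and to the next $n'$ periods. Define

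$$
\hat\Omega=\frac{n'}{2N}\sum_{i=1}^N(\hat\theta_i^a-\hat\theta_i^b)(\hat\theta_i^a-\hat\theta_i^b)'.
$$

Finally, let $\nu_N=N^{-1}\sum_i|\theta_i-\bar\theta|$ measure the heterogeneity. It is bounded under Assumption 1.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $m/n\to\tau\in[0,1/2]$, and*

$$
\sqrt{Nn}\;\nu_N\,e^{-c(m+n^{1/8})}\to0 \tag{7}
$$

*for the constant $c$ of Proposition 1. Then*

$$
\sqrt{Nn}\,(\hat\theta-\bar\theta)\xrightarrow{d}\mathcal N\big(0,\Omega/(1-\tau)\big),\qquad \hat\Omega\xrightarrow{p}\Omega.
$$

*In particular, the limit is $\mathcal N(0,\Omega)$ in both of the following cases.*

*(a) The coefficients are heterogeneous, $\log N/n\to0$, and $m=\lceil\sqrt{n\log N}\,\rceil$.*

*(b) The coefficients are common and $m/n\to0$, with no condition linking $N$ and $n$.*

**Remark 1.** Consider the model of MSS. If the $\Sigma_i$ are common, then $\Omega=Q^{-1}RQ^{-1}$, so case (b) gives the limit in (1) without $N/T^3\to0$. If the $\Sigma_i$ differ, the same conclusion holds after replacing $Z_{i,t}$ by $\hat Q_iZ_{i,t}$ in (6). Appendix A.3 verifies both claims.

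**Remark 2.** The rule for $m$ in case (a) involves no unknown constant. The horizon enters only through $n=T-h$, so it may be a fixed fraction of $T$.

### 2.4 Necessity of the Logarithmic Condition

The next result applies to every estimator. Take $p=K=h=1$, and let $\bar\beta$ be the second entry of $\bar\theta$, which is the average coefficient on $x_{i,t}$.

**Theorem 2.** *(a) Suppose $\liminf\log N/T\ge\kappa>0$, and let $0<\tau<\min\{1,\kappa/(2\log2)\}$. There is a family of designs, satisfying Assumptions 1 and 2 with absolute constants and a common $\Omega$, with the following property. If an estimator satisfies $\sqrt{Nn}(\tilde\beta-\bar\beta)\xrightarrow{d}\mathcal N(0,\sigma^2)$ under every design in the family, then*

$$
\sigma^2\ge\Omega_{22}/(1-\tau).
$$

*(b) Suppose $\liminf\log N/T>5$. No estimator satisfies $\sqrt{Nn}(\tilde\beta-\bar\beta)=O_p(1)$ under all designs that obey Assumption 1 and have strictly stationary units.*

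Theorem 1(a) and Theorem 2(a), the latter applied along a subsequence, give the exact condition.

**Corollary 1.** *Let $p=K=h=1$. Some estimator satisfies $\sqrt{Nn}(\tilde\theta-\bar\theta)\xrightarrow{d}\mathcal N(0,\Omega)$ under every design obeying Assumptions 1 and 2 if and only if $\log N/T\to0$.*

**Remark 3.** Suppose $\log N/T\to\kappa$ for a small $\kappa>0$. Theorem 1 with $m=\lceil\log N/(2c)\rceil$ inflates the variance by the factor $\{1-\kappa/(2c)\}^{-1}$. By Theorem 2, a factor of at least $\{1-\kappa/(2\log2)\}^{-1}$ is unavoidable. In this regime, heterogeneity costs a number of periods of exact order $\log N$. We do not determine the best constant.

**Remark 4.** The designs in Theorem 2(a) have a slightly time-varying conditional variance. If strict stationarity is imposed, part (b) still rules out more than exponential growth of $N$. We do not claim that $\log N/T\to0$ is necessary in that smaller model.

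**Remark 5.** The results also measure the failure of identification at finite $T$. Take two populations of units that satisfy Assumption 1 and generate the same distribution of the data. Proposition 1 with $m=\lfloor n/2\rfloor$ shows that their mean IRFs differ by $O(e^{-cn/2})$. The proof of Theorem 2(b) exhibits two such populations whose mean IRFs differ by at least $n^{-2}(4e)^{-T-1}$.

## 3 Conclusion

Centered normal inference in panel LP requires neither common dynamics nor a polynomial bound on $N$. The average IRF of a heterogeneous panel VAR can be estimated with the first-order precision of least squares when $\log N/T\to0$, and this condition cannot be weakened in our model.

The results are asymptotic. The block lengths were chosen to keep the proofs short and would need tuning for the short panels common in applications. We offer no simulation evidence. Unit roots and cross-sectional dependence lie outside our assumptions.

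## A Technical Appendix

The constants $C,c>0$ depend only on $(C_0,\rho,p,K)$ and may change from line to line. We take $n$ large, write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and omit $i$ in Sections A.1 and A.2. We use Burkholder's inequality in the form
$$\Big\|\sum_td_t\Big\|_q\le C_q\Big(\sum_t\|d_t\|_q^2\Big)^{1/2}$$
for martingale differences $d_t$ and $q\ge2$.

### A.1 Preliminary Bounds

Let $\bar V_{\mathcal I}$ and $S_{\mathcal I}$ be the averages of $V_t$ and $V_tV_t'$ over $\mathcal I$. Put $U_t=b_t+|V_t|^4$.

**Lemma 1.** *Under Assumption 1 the following hold.*

*(i) We have $\|V_t\|_8\le C$, $cI\preceq Q\preceq CI$, and ${\rm var}(V_{t+p}\mid\mathcal F_t)\succeq cI$.*

*(ii) We have $\|\bar V_{\mathcal I}\|_8+\|S_{\mathcal I}-Q\|_4\le C|\mathcal I|^{-1/2}$.*

*(iii) Let $a_t$ be $\mathcal F_t$-measurable, with $\mathbb E[|a_t|^2b_t^{1/2}]<\infty$. Then $\sum_ta_te_{t+h}$ has mean zero and*
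$$\mathbb E\Big|\sum_ta_te_{t+h}\Big|^2\le C\sum_t\mathbb E[|a_t|^2b_t^{1/2}].$$
*Also, $\|\zeta(\mathcal I)\|_4\le C$.*

*(iv) We have $\|U_t\|_2\le C$ and $\mathbb E_tU_{t+k}\le CU_t$ for all $k\ge0$. There are constants $L\ge p$ and $C_1\ge1$ such that*
$$\mathbb E_tU_{t+L}\le U_t/4+C_1. \tag{A1}$$

*Proof.* (i) The upper bounds follow from Assumption 1, the definition of $Q$, and

$$
V_{t+k}=F^kV_t+\sum_{j=1}^kF^{k-j}Ju_{t+j}. \tag{A2}
$$

The matrix $G=(J,FJ,\dots,F^{p-1}J)$ is bounded and block triangular, with identity diagonal blocks. Hence $G^{-1}$ is bounded. Both $Q$ and ${\rm var}(V_{t+p}\mid\mathcal F_t)$ dominate $GG'/C_0$.

(ii) Average $V_t=FV_{t-1}+Ju_t$ over $\mathcal I$. This gives $(I-F)\bar V_{\mathcal I}=J\bar u_{\mathcal I}$, up to boundary terms that are $O(|\mathcal I|^{-1})$ in $L^8$. Burkholder's inequality and $|(I-F)^{-1}|\le C$ give the first bound.

Averaging outer products gives $S_{\mathcal I}-FS_{\mathcal I}F'=J\Sigma J'+E$. The remainder $E$ collects the average of $J(u_tu_t'-\Sigma)J'$, the martingale average of $FV_{t-1}u_t'J'$ and its transpose, and boundary terms. Thus $\|E\|_4\le C|\mathcal I|^{-1/2}$. The second bound follows from $S_{\mathcal I}-Q=\sum_kF^kE(F^k)'$.

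(iii) For each $0\le l<h$, the terms $a_t\iota'F^lJu_{t+h-l}$ are martingale differences in $t$. For $j\ge1$,
$$\mathbb E_t|u_{t+j}|^2\le(\mathbb E_tb_{t+j-1})^{1/2}\le Cb_t^{1/2}.$$
The sum of these terms over $t$ therefore has $L^2$ norm at most $C\rho^l(\sum_t\mathbb E[|a_t|^2b_t^{1/2}])^{1/2}$. Now sum over $l$, using (4). The bound on $\zeta(\mathcal I)$ follows in the same way from Burkholder's inequality and $\|V_t\|_8\|u_s\|_8\le C$.

(iv) The first bound follows from (i). By (A2) and Jensen's inequality,
$$|V_{t+k}|^4\le C\rho^k|V_t|^4+C\sum_{j=1}^k\rho^{k-j}|u_{t+j}|^4.$$
Since $\mathbb E_tb_{t+j}\le\rho^jb_t+C$, we obtain $\mathbb E_tU_{t+k}\le C(k+1)\rho^kU_t+C$. Use $U_t\ge1$ for the second claim, and take $L$ large for the third. ∎

### A.2 Proof of Proposition 1

The instruments do not depend on $\delta$, so in studying them we may set $W_t=V_t$. With $\xi_t=X_t/|X_t|$, recursion (5) reads

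$$
D_t=D_{t-1}(I-\gamma_t\xi_t\xi_t'),\qquad t_1<t<n. \tag{A3}
$$

Thus $|D_t|$ is nonincreasing. Since $|X_t|\ge1$, we have $|Z_t|\le\gamma_t|D_{t-1}|$. The vector $Z_n$ is the first column of $D_{n-1}$, so $|Z_n|\le|D_{n-1}|$.

**Step 1: the initial imbalance.** Clipping eigenvalues is the Frobenius projection onto a convex set that contains $Q$. Lemma 1(ii) therefore gives

$$
\|\hat Q-Q\|_4\le C\ell^{-1/2},\qquad \|\hat Q^{-1}-Q^{-1}\|_4\le C\ell^{-1/2}\log n. \tag{A4}
$$

Let $z=\hat Q^{-1}(\bar V_{\mathcal I_1}-\bar W)$ and $S=n_1^{-1}\sum_{t\in\mathcal I_1}(V_t-\bar W)(V_t-\bar W)'$. Then

$$
D_{t_1}=\big(-z,\ \hat Q^{-1}(\hat Q-S)-z(\bar W-M)'\big).
$$

Lemma 1(ii) gives $\|z\|_8\le C\ell^{-1/2}\log n$ and $\|S-Q\|_4\le C\ell^{-1/2}$. The absolute value of a median is at most twice the mean absolute value, so $\|M\|_8\le C$. Consequently,

$$
\|D_{t_1}\|_4\le C\ell^{-1/2}\log n\le C. \tag{A5}
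$$

**Step 2: the median.** Call period $t$ *calm* if $U_t\le12C_1$. Let $\mathcal E\in\mathcal F_{t_1}$ be the event that more than half of the periods $1,\dots,t_1$ are calm. On $\mathcal E$ we have $|M|\le C$. We claim that

$$
\mathbb P(\mathcal E^c)\le Ce^{-cn}. \tag{A6}
$$

Put $\tilde U_t=U_t+4C_1$. By (A1), $\mathbb E_t\tilde U_{t+L}\le f_t\tilde U_t$, where $f_t=5/4$ if $t$ is calm and $f_t=1/2$ otherwise.

Let $s_0<\dots<s_{k-1}$ be the periods of one residue class modulo $L$ in $\{1,\dots,t_1\}$, and let $s_k=s_{k-1}+L$. Iterated conditioning gives
$$\mathbb E\Big[\tilde U_{s_k}\prod_{j<k}f_{s_j}^{-1}\Big]\le\mathbb E\tilde U_{s_0}\le C.$$
If at least half of these $k$ periods are not calm, the product is at least $(8/5)^{k/2}$. By Markov's inequality, this has probability at most $C(5/8)^{k/2}$. On $\mathcal E^c$ it happens in at least one of the $L$ classes. Each class has $k\ge cn$, which proves (A6).

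**Step 3: contraction after a calm period.** Suppose that $t\ge t_1$ and that the step size equals $g\in(0,1]$ in periods $t+1,\dots,t+L$. We show that there is $c_1\in(0,1]$, independent of $g$, such that

$$
\mathbb E_t|D_{t+L}|^2\le(1-c_1g)|D_t|^2\quad\text{on }\mathcal E\cap\{t\text{ is calm}\}. \tag{A7}
$$

On this event, Lemma 1(iv) gives $\mathbb E_t|X_{t+p}|^4\le C$. The vector $V_{t+p}-M$ has bounded conditional mean, and its conditional variance is at least $cI$. Hence $\mathbb E_t[X_{t+p}X_{t+p}']\succeq cI$. For an $\mathcal F_t$-measurable unit vector $a$, Cauchy–Schwarz and $(a'\xi_{t+p})^4\le(a'\xi_{t+p})^2$ give

$$
c\le\mathbb E_t\big[(a'\xi_{t+p})^2|X_{t+p}|^2\big]\le C\big(\mathbb E_t(a'\xi_{t+p})^2\big)^{1/2}.
$$

Thus $\mathbb E_t[\xi_{t+p}\xi_{t+p}']\succeq cI$.

By (A3),
$$|D_{s-1}|^2-|D_s|^2=g(2-g)|D_{s-1}\xi_s|^2,\qquad |D_s-D_{s-1}|\le|D_{s-1}\xi_s|.$$
The second relation implies $|D_t\xi_{t+p}|\le\sum_{s=t+1}^{t+p}|D_{s-1}\xi_s|$. The first then gives

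$$
|D_t|^2-|D_{t+L}|^2\ge g\sum_{s=t+1}^{t+p}|D_{s-1}\xi_s|^2\ge\frac gp|D_t\xi_{t+p}|^2.
$$

Taking conditional expectations proves (A7).

**Step 4: geometric decay.** Put $A_g=2C_1/(c_1g)\ge1$. On $\mathcal E$,

$$
\begin{aligned}
\mathbb E_t\big[|D_{t+L}|^2(A_g+U_{t+L})\big]
&\le|D_t|^2(A_g-C_1+U_t/2)\\
&\le(1-c_1g/2)\,|D_t|^2(A_g+U_t).
\end{aligned}
$$

If $t$ is calm, the first inequality follows from (A7), (A1) and $|D_{t+L}|\le|D_t|$. Otherwise it follows from (A1), monotonicity and $2C_1\le U_t/4$.

Iterate over $j$ consecutive stretches of length $L$ with the same step size. Using (A5) and $\|U_t\|_2\le C$, we obtain

$$
\mathbb E\big[|D_{t+jL}|^21_{\mathcal E}\big]\le(1-c_1g/2)^j\,\mathbb E\big[|D_{t_1}|^2(1+U_t)\big]\le Ce^{-c_1gj/2}.
$$

On the complement, (A5) and (A6) give $\mathbb E[|D_s|^21_{\mathcal E^c}]\le Ce^{-cn}$ for every $s\ge t_1$.

Apply these bounds to the $\ell$ steps of size $n^{-5/8}$, and separately to the $m$ steps of size one. By monotonicity, both resulting bounds hold for $D_{n-1}$, and so does their geometric mean. Therefore

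$$
\|D_{t_2}\|_2\le Ce^{-cn^{1/8}},\qquad \|D_{n-1}\|_2\le Ce^{-c(m+n^{1/8})}. \tag{A8}
$$

Write $D_{n-1}=(Z_n,D^*)$. Since $\sum_tZ_t=0$, we have $\Delta=D^*-Z_n(W_n-M)'$. Thus $|\Delta|\le|D_{n-1}||X_n|$. Hölder's inequality yields

$$
\mathbb E|\Delta|^2\le\|D_{n-1}\|_2\,\|D_{t_1}\|_4\,\|X_n\|_8^2\le Ce^{-c(m+n^{1/8})}.
$$

**Step 5: the stochastic remainder.** By (2) and (3), $\hat\theta_i=(I-\Delta)\theta_i+\sum_tZ_te_{t+h}$. Hence $r=\sqrt{n_1}\sum_ta_te_{t+h}$, where

$$
a_t=Z_t-n_1^{-1}Q^{-1}V_t\,1\{t\in\mathcal I_1\}
$$

is $\mathcal F_t$-measurable and vanishes for $t\le\ell$. We bound $\sum_t\mathbb E[|a_t|^2b_t^{1/2}]$ over the three remaining ranges, using $\|b_t^{1/2}\|_4\le C$.

- For $t\in\mathcal I_1$, we have $n_1a_t=(\hat Q^{-1}-Q^{-1})V_t-\hat Q^{-1}\bar W$. By (A4), Lemma 1 and Hölder's inequality, the sum is at most $C(n\ell)^{-1}\log^2n$.
- For $t_1<t\le t_2$, we have $|a_t|\le n^{-5/8}|D_{t_1}|$. By (A5), the sum is at most $Cn^{-5/4}\log^2n$.
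- For $t_2<t\le n$, we have $|a_t|^2\le|D_{t_2}||D_{t_1}|$. By (A5) and (A8), the sum is at most $Cne^{-cn^{1/8}}$.

Lemma 1(iii) now gives $\mathbb Er=0$ and $\mathbb E|r|^2\le Cn^{-1/4}\log^2n$. It also gives $\mathbb E\zeta(\mathcal I_1)=0$. ∎

### A.3 Proof of Theorem 1 and Remark 1

Let $\bar\Delta=N^{-1}\sum_i\Delta_i$. By Proposition 1, $\bar\Delta=o_p(1)$ and

$$
(I-\bar\Delta)\sqrt{Nn}\,(\hat\theta-\bar\theta)
=\sqrt{\frac n{n_1}}\,\frac1{\sqrt N}\sum_i\{\zeta_i(\mathcal I_1)+r_i\}
-\sqrt{\frac nN}\sum_i\Delta_i(\theta_i-\bar\theta).
$$

The last term tends to zero in $L^1$ by (7). The $r_i$ are independent and centered, so
$$\mathbb E\Big|N^{-1/2}\sum_ir_i\Big|^2\le\max_i\mathbb E|r_i|^2\to0$$
for any $N$. The $\zeta_i(\mathcal I_1)$ are independent and centered, with bounded fourth moments. Lyapunov's theorem and Assumption 2 give $N^{-1/2}\sum_i\zeta_i(\mathcal I_1)\xrightarrow{d}\mathcal N(0,\Omega)$. Since $n_1/n\to1-\tau$, the limit law follows.

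In case (a), $m/n\to0$ and $m/\log N\to\infty$. Together with $n^{1/8}/\log n\to\infty$, this implies (7). In case (b), $\nu_N=0$.

Turning to $\hat\Omega$, let $\mathcal I_a$ and $\mathcal I_b$ be the two halves. By Lemma 1(i), Assumption 1 continues to hold, with a larger constant, after shifting the time origin. Proposition 1 thus applies to each half. By Lemma 1(iii), adding $o(n)$ periods to an interval of length of order $n$ changes $\zeta_i$ by $o(1)$ in $L^2$. Hence, uniformly in $i$,

$$
\sqrt{n'/2}\,(\hat\theta_i^a-\hat\theta_i^b)=\{\zeta_i(\mathcal I_a)-\zeta_i(\mathcal I_b)\}/\sqrt2+o_{L^2}(1).
$$

The leading term is centered and has bounded fourth moments. Its variance is
$${\rm var}\,\zeta_i(\mathcal I_a)+{\rm var}\,\zeta_i(\mathcal I_b)-{\rm var}\,\zeta_i(\mathcal I_a\cup\mathcal I_b),$$
whose average over $i$ tends to $\Omega$. The law of large numbers and Cauchy–Schwarz give $\hat\Omega\xrightarrow{p}\Omega$.

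For Remark 1, take $n$ even, as in MSS. Their $Q$ equals $\lim N^{-1}\sum_iQ_i$ by Lemma 1(ii). Their $R$ is the limiting average second moment of $n^{-1/2}$ times the score

$$
\sum_{t=1}^nV_{i,t}e_{i,t+h}-\frac n2\big(\bar V_{i,\mathcal I_b}\bar e_{i,\mathcal I_a}+\bar V_{i,\mathcal I_a}\bar e_{i,\mathcal I_b}\big).
$$

Each half-sample mean is $O(n^{-1/2})$ in $L^4$, so the subtracted term is bounded in $L^2$. Therefore $R=\lim N^{-1}\sum_i{\rm var}\{Q_i\zeta_i(\{1,\dots,n\})\}$. This gives $\Omega=Q^{-1}RQ^{-1}$ when the $Q_i$ are common.

With instruments $\hat Q_iZ_{i,t}$, the normalized denominator $N^{-1}\sum_i\hat Q_i(I-\Delta_i)$ tends to $Q$ in probability. These instruments are still adapted, because $Z_{i,t}=0$ for $t\le\ell$. Hence
$$\hat Q_i\{\zeta_i(\mathcal I_1)+r_i\}-Q_i\zeta_i(\mathcal I_1)$$
has mean zero. Its $L^2$ norm is at most $C\ell^{-1/2}+Cn^{-1/8}\log^2n$. The argument above then gives the limit in (1). ∎

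### A.4 Proof of Theorem 2

Throughout, $\delta_i=0$, $a=n^{-2}$, and filtrations are the natural ones. The *slope* of a law is its coefficient on $x_t$ in (2).

**Part (a).** We construct two populations with different mean slopes, arranged so that the last $\tau n$ periods contribute no first-order information about the difference.

*Step 1: four laws.* Start from $(y_0,x_0)=(0,0)$. For $\beta\in\{0,a\}$, define $P_\beta$ as follows. Given the past, $x_t$ and $y_t$ are independent. The variable $x_t$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $y_t\in\{-1,1\}$ has mean $\beta x_{t-1}$. This is a VAR(1) with innovation $u_t=(y_t-\beta x_{t-1},x_t)'$ and slope $\beta$.

Let $k=\lfloor\tau n\rfloor$ and $\eta=a^{-1}(Nn)^{-1/2}$. The condition on $\tau$ gives $\eta2^k\to0$. Define

$$
\Lambda^*=\frac{dP_a}{dP_0}=\prod_{t=1}^n(1+ax_ty_{t+1}),\qquad
\Lambda=\prod_{t=1}^{n-k}(1+ax_ty_{t+1}),\qquad
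H=\prod_{t=n-k+1}^n2\cdot1\{x_t=0\}.
$$

Both $\Lambda$ and $\Lambda^*$ equal $1+O(1/n)$ uniformly, and $H\Lambda^*=H\Lambda$. Define two further laws by

$$
\frac{d\tilde P_a}{dP_a}=\frac{1+2\eta H}{1+2\eta},\qquad
\frac{d\tilde P_0}{dP_0}=1+\frac{2\eta}{1-2\eta}\Lambda(1-H).
$$

Both densities are $1+o(1)$ uniformly. They integrate to one, because $H$ has mean one under $P_0$ and $P_a$ and is independent of $\Lambda$ under $P_0$.

*Step 2: the laws belong to the model.* Let $H_t$ and $\Lambda_t$ be the products of those factors of $H$ and $\Lambda$ that are observed by time $t$. Restricted to $\mathcal F_t$, the two densities have the same form, with $(H_t,\Lambda_t)$ in place of $(H,\Lambda)$. Both are even in $x_t$, so $x_t$ keeps conditional mean zero.

The restricted density of $\tilde P_a$ does not involve $y_t$, so $y_t$ keeps conditional mean $ax_{t-1}$. For $\tilde P_0$ there are three cases.

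- If $t\le n-k$, the restricted density is one.
- If $t=n-k+1$, the perturbation contains the factor $1-2\cdot1\{x_t=0\}$. Under $P_0$, this factor has mean zero and is independent of $y_t$ and the past.
- If $t>n-k+1$, the restricted density does not involve $y_t$.

In each case $y_t$ has conditional mean zero. Thus $\tilde P_a$ and $\tilde P_0$ are VAR(1) laws with slopes $a$ and $0$.

All four laws have bounded observations, and their densities with respect to $P_0$ are uniformly $1+o(1)$. Their conditional probabilities, and the expectations of nonnegative functions, are therefore within a factor $1+o(1)$ of those under $P_0$. Moreover, $u_t$ differs from $(y_t,x_t)'$ by at most $a$.

It follows that every assignment of these laws to the units satisfies Assumptions 1 and 2, with constant $b_{i,t}$, $\Sigma_i={\rm diag}(1,\frac12)$ and $\Omega={\rm diag}(1,2)$. These assignments form our family.

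*Step 3: two populations.* Draw the law of each unit independently, according to one of the mixtures

$$
\Pi_0=\tfrac12P_a+\tfrac12P_0,\qquad \Pi_1=(\tfrac12+\eta)\tilde P_a+(\tfrac12-\eta)\tilde P_0.
$$

Since $H\Lambda^*=H\Lambda$, the terms involving $H$ cancel in $\Pi_1$:

$$
\frac{d\Pi_0}{dP_0}=\frac{1+\Lambda^*}2,\qquad \frac{d\Pi_1}{dP_0}=\frac{1+\Lambda^*}2+\eta(\Lambda-1).
$$

The ratio $d\Pi_1/d\Pi_0$ tends to one uniformly. Under $P_0$,
$$\mathbb E(\Lambda-1)^2=(1+a^2/2)^{n-k}-1\sim(n-k)a^2/2.$$
A second-order expansion of the Kullback–Leibler divergence gives

$$
{\rm KL}(\Pi_1^{\otimes N}\,\|\,\Pi_0^{\otimes N})=\frac{N\eta^2a^2(n-k)}4\{1+o(1)\}\to\frac{1-\tau}4. \tag{A9}
$$

*Step 4: the variance bound.* The assumed limit holds along every sequence of assignments. It therefore holds uniformly over assignments, and hence under both mixtures. Under mixture $j\in\{0,1\}$,

$$
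\bar\beta=a/2+j(Nn)^{-1/2}+O_p(aN^{-1/2}),
$$

and the last term is $o_p((Nn)^{-1/2})$. Thus the statistic $\sqrt{Nn}(\tilde\beta-a/2)$ converges in law to $\mathcal N(j,\sigma^2)$ under $\Pi_j^{\otimes N}$.

Kullback–Leibler divergence does not increase under measurable maps. It is also jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Lemma 1.4.3). Hence (A9) implies $1/(2\sigma^2)\le(1-\tau)/4$, that is,
$$\sigma^2\ge\frac2{1-\tau}=\frac{\Omega_{22}}{1-\tau}.$$

**Part (b).** Let $P_{\beta,q}$ be the strictly stationary version of $P_\beta$ in which $x_t$ takes the values $-1,0,1$ with probabilities $q/2,\,1-q,\,q/2$. These laws satisfy Assumption 1 uniformly over $\beta\in\{0,a\}$ and $q\in[\frac12,1]$, with $\Sigma={\rm diag}(1,q)$.

The parameter $q$ affects the observed path only through $x_0,\dots,x_T$. The probability of each path is therefore a polynomial in $q$ of degree at most $r=T+1$. Take the nodes $q_j=(1+j/r)/2$ for $0\le j\le r$. Lagrange extrapolation to zero gives

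$$
P_{\beta,0}=\sum_j\lambda_jP_{\beta,q_j},\qquad \lambda_j=\prod_{l\ne j}\frac{q_l}{q_l-q_j},\qquad \sum_j\lambda_j=1.
$$

The weights satisfy

$$
\lambda^*:=\sum_j|\lambda_j|\le\sum_j\frac{(2r)^r}{j!\,(r-j)!}=\frac{(4r)^r}{r!}\le(4e)^r.
$$

Form two populations. In both, each unit independently draws $j$ with probability $|\lambda_j|/\lambda^*$ and has $q=q_j$. In the first, its slope is $a$ if $\lambda_j>0$ and zero otherwise. In the second, the two slopes are exchanged.

The distributions of a unit's data in the two populations differ by $(P_{a,0}-P_{0,0})/\lambda^*$. This is zero, because the slope is irrelevant when $x_t\equiv0$. The mean slopes, however, differ by
$$a/\lambda^*\ge n^{-2}(4e)^{-T-1}.$$
Since $2\log(4e)<5$, this gap multiplied by $\sqrt{Nn}$ diverges.

In each population, $\bar\beta$ lies within $O_p(aN^{-1/2})=o_p((Nn)^{-1/2})$ of the mean slope. If $\sqrt{Nn}(\tilde\beta-\bar\beta)$ were tight along every sequence of assignments, it would be tight under both populations. Then $\tilde\beta$, which has the same distribution under both, would lie within $O_p((Nn)^{-1/2})$ of both mean slopes. This is a contradiction. ∎
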